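# Polynomial Time Query Learning of Decision Trees over Tree Patterns with Logarithmic Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the learning of decision trees (or lists) over arbitrary tree patterns, with no restriction on the number of nodes, the depth, or the number and repetition of variables. The framework is the Probably Approximately Correct model with membership queries, where a query may contain variables.

Suppose that the target has $k$ decision nodes, that examples have size at most $n$, and that all but an $\varepsilon/4$ fraction of them match at most $a$ of the target's patterns. We show that error $\varepsilon$ is attained with probability $1-\delta$ in time $2^{O(a)}\cdot\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$. This is polynomial for $a=O(\log nk)$. The hypotheses are rules with nested exceptions rather than decision lists. The algorithm grows these rules by least generalization and then prunes them, by linear programming, to a size independent of the number of examples. Under the same overlap condition, we apply the result to inference control and to monotone term decision lists.

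## 1 Introduction

Many programs on structured data try a sequence of patterns and act on the first one that matches. [Kobayashi et al., 1993] formalized such programs as *decision trees and decision lists over tree patterns*, and used them to learn which rule should be applied to a subgoal in SLD resolution.

Their theoretical results leave a wide gap. Lists with a bounded number of regular patterns are not polynomial time PAC learnable unless NP = RP, and their positive PAC result bounds the number of variables as well. Yet even their first example of inference control needs a repeated variable, and their planning experiment produces 35 tuples. For lists of this kind they give only a heuristic based on least generalization.

This paper gives an algorithm with a guarantee for any number of arbitrary patterns. The learner may ask the teacher for the class of a generalization of some examples. The running time is exponential only in the *overlap*, that is, the number of patterns which compete for one example. The overlap has to be small only on most examples of the unknown distribution, and different examples may involve entirely different patterns. Logarithmic overlap gives polynomial time. In the earlier bounds reviewed in section 5, the corresponding parameters occur in the exponent of the size of the target.

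The main difficulty is that a query reveals a class, but not the pattern responsible for it. When an example is generalized too far, a pattern of lower priority with the same class may take over unnoticed. The learner can still find an exception to a known rule, then an exception to that exception, and so on. But each exception inherits the conditions of all its ancestors, so that one pattern of the target may be rediscovered in superpolynomially many contexts.

We do not try to recover the patterns of the target. Instead, we regard the tree of exceptions as a game between two classes. Any two examples decided by the same leaf of the target always have a move in common. By the minimax theorem, this pairwise property is enough to give each class a weighting of its moves under which its examples win by heavy moves alone. Such a weighting can be found by linear programming, and few nodes are heavy for both classes.

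In section 2, we define overlap and the form of the hypotheses. In section 3, we give the algorithm and prove the results. Section 4 contains applications, and section 5 discusses related research. We do not obtain polynomial time for unrestricted overlap.

## 2 Decision Trees, Overlap and Exception Trees

A *tree pattern* is a first order term over a finite set $\Sigma$ of functors and a countable set of variables. It is *regular* if no variable occurs twice. Its *size* is the number of occurrences of functors and variables in it. We write $t\le p$, and say that $p$ *matches* $t$, if $t=\theta(p)$ for some substitution $\theta$.

Every finite nonempty set $I$ of tree patterns has a *least generalization* $\mathrm{lgg}(I)$ [Plotkin, 1970]. It satisfies

$$\mathrm{lgg}(I)\le p\iff t\le p\ \text{ for all } t\in I. \tag{1}$$

It is computable in polynomial time and is no larger than any member of $I$.

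Let $C$ be a finite set of classes. A *decision tree over tree patterns* is a binary tree whose internal nodes, called *decision nodes*, carry tree patterns, and whose leaves carry classes. An input $t$ goes left at a node whose pattern matches $t$, and right otherwise. The class of the leaf it reaches is $f(t)$. As in [Kobayashi et al., 1993], the input may itself contain variables. A *decision list* is a decision tree in which every left child is a leaf.

Fix a target with at most $k$ decision nodes. Number its leaves $1,2,\dots$ from left to right, and let $\mathrm{leaf}(t)$ be the leaf reached by $t$. Let $R(t)$ be the set of leaves $i$ with the following property: wherever the path to $i$ turns left, the pattern at that node matches $t$. For a decision list, $R(t)$ is the set of tuples which match $t$, including the default tuple.

**Lemma 1**

(a) $\mathrm{leaf}(t)=\min R(t)$.

(b) If $t\le t'$, then $R(t')\subseteq R(t)$, and hence $\mathrm{leaf}(t)\le\mathrm{leaf}(t')$.

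(c) $R(\mathrm{lgg}(I))=\bigcap_{t\in I}R(t)$.

(d) At least $|R(t)|-1$ decision nodes carry a pattern which matches $t$.

**Proof**

Clearly $\mathrm{leaf}(t)\in R(t)$. Let $i<\mathrm{leaf}(t)$, and consider the node where the paths to these two leaves separate. The path to $i$ turns left there, while $t$ goes right. So $i\notin R(t)$, which proves (a).

Part (b) follows from the transitivity of $\le$, and (c) follows from (1).

The paths to the leaves in $R(t)$ form a tree with $|R(t)|-1$ branching nodes. At each of them one of these paths turns left, so its pattern matches $t$. This proves (d). □

**Definition 1** The *overlap* of $t$ is $|R(t)|-1$. The *alternation* of $t$ is the number of changes of class when $R(t)$ is read in increasing order. For integers $0\le d\le a$, we call $t$ *$(a,d)$-light* if its overlap is at most $a$ and its alternation is at most $d$. We put

$$\Gamma=\sum_{j=0}^{d}\binom aj,\qquad\text{so that}\qquad 2^d\le\Gamma\le 2^a .$$

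By Lemma 1(d), an input matched at no more than $a$ decision nodes is $(a,a)$-light.

**Definition 2** An *exception tree* is a finite rooted tree in which each node $v$ has a tree pattern $p(v)$ and a colour $\mathrm{col}(v)\in\{0,1\}$. The pattern of the root is a variable, and each child has the colour opposite to that of its parent. A node *fires* on $t$ if its pattern matches $t$ and none of its children fires on $t$. The *value* of the tree on $t$ is the colour of the root if the root fires, and the opposite colour otherwise.

An *exception classifier* is a sequence of pairs $(H_c,c)$ of an exception tree and a class. It returns the first $c$ for which $H_c$ has value 1, and a fixed class if there is none.

For example, the chain $(X,0)$, $(e(X,Y),1)$, $(e(X,X),0)$ has value 1 exactly on the terms $e(s,t)$ with $s\ne t$. An exception classifier can be evaluated with one matching test per node.

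Subsets of $\{1,\dots,m\}$ give a useful special case. Write a subset as a Prolog list of length $m$, with the constant 1 in the positions of its elements and distinct variables elsewhere. Then matching is set inclusion, and least generalization is intersection. Decision lists over these patterns are the *monotone term decision lists*.

## 3 Theoretical Results

### 3.1 The Learning Model and the Theorems

The learner receives examples $(t,f(t))$, where $t$ is drawn from an unknown distribution on tree patterns of size at most $n$ [Valiant, 1984]. It may also present a tree pattern $t$ and receive $f(t)$. This is a *membership query* [Angluin, 1988]. The *error* of a hypothesis is the probability that it differs from $f$ on a random example. In time and sample bounds we suppress factors polynomial in $\log|\Sigma|$ and $\log|C|$.

The first theorem compresses a sample to a size which does not depend on the number of examples.

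**Theorem 1** Let $f$ be defined by a decision tree over tree patterns with at most $k$ decision nodes. There is a deterministic algorithm which takes $k,a,d$ and a finite nonempty set $S$ of tree patterns of size at most $n$, asks membership queries for $f$, and runs in time polynomial in $|S|,n,k,\Gamma$. It outputs an exception classifier such that:

1. it agrees with $f$ on every $(a,d)$-light member of $S$;
2. it has at most $K=(d+2)(k+1)^3\,\Gamma^8$ nodes, each with a pattern of size at most $n$.

Every query is a variable or the least generalization of a subset of $S$.

**Theorem 2** Let $f$ be as in Theorem 1, and suppose that a random example is $(a,d)$-light with probability at least $1-\varepsilon/4$. There is an algorithm which, given $n,k,a,d,\varepsilon,\delta$, random examples and membership queries, outputs with probability at least $1-\delta$ an exception classifier of error at most $\varepsilon$. Its running time is polynomial in $n$, $k$, $\Gamma$, $1/\varepsilon$ and $\log(1/\delta)$.

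Taking $d=a$ gives time $2^{O(a)}\cdot\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$, which is polynomial for overlap $O(\log nk)$. Since $\Gamma\le(a+1)^d$, the time is also polynomial for overlap $(\log nk)^{O(1)}$ with alternation $O(\log nk/\log\log nk)$, and for any overlap with constant alternation. No bound depends on the sizes of the patterns in the target.

We treat one class at a time. In sections 3.2 and 3.3 we fix $c\in C$, and put $g(t)=1$ if $f(t)=c$ and $g(t)=0$ otherwise.

### 3.2 Growing an Exception Tree

The first procedure builds an exception tree $T$ in which each node $v$ also has an *extent* $E(v)\subseteq S$. We say that $v$ *contains* $x$ if $x\in E(v)$. The procedure keeps a set $A$ of *active* examples, and deactivates those which cause too much growth. The root has depth 0.

```
Grow(S)
begin
  T = one root r with E(r) = S, p(r) = X, col(r) = g(X);   A = S;
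  while T has an unexpanded node v do
    for each x, y in E(v), where x = y is allowed, do
      if x, y are in A and g(lgg({x,y})) ≠ col(v) then
        I = {x,y};
        while some z in E(v) − I has g(lgg(I ∪ {z})) ≠ col(v) do
          I = I ∪ {z};
        if v has no child with extent I then
          give v a child u with E(u) = I, p(u) = lgg(I),
            col(u) = 1 − col(v);
          remove from A every example contained in more than Γ nodes
            or in a node of depth d+1;
    mark v as expanded;
  return T and A;
end
```

For every node $v$, the pattern $p(v)$ matches all members of $E(v)$, and $\mathrm{col}(v)=g(p(v))$. We write $\mathrm{leaf}(v)$ for $\mathrm{leaf}(p(v))$. This number is unknown to the learner. From now on, $T$ and $A$ denote the output of Grow.

**Lemma 2**

(a) Let $u$ be a child of $v$. Then $\mathrm{leaf}(u)<\mathrm{leaf}(v)$, and
$$E(u)=\{x\in E(v): x\le p(u)\}=\{x\in E(v):\mathrm{leaf}(u)\in R(x)\}.$$

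(b) $T$ has at most $1+|S|\Gamma$ nodes and depth at most $d+1$.

(c) Every member of $A$ is contained in at most $\Gamma$ nodes, all of depth at most $d$. Every $(a,d)$-light member of $S$ belongs to $A$.

(d) Let $x,y\in A\cap E(v)$, with $\mathrm{leaf}(x)=\mathrm{leaf}(y)$ and $g(x)\ne\mathrm{col}(v)$. Then some child of $v$ contains both $x$ and $y$.

**Proof**

(a) By (1) we have $p(u)\le p(v)$, so $\mathrm{leaf}(u)\le\mathrm{leaf}(v)$. The inequality is strict because the colours differ.

The first of the three sets is included in the second, and the second is included in the third by Lemma 1(b). Let $z$ belong to the third. By Lemma 1(c),
$$R\bigl(\mathrm{lgg}(E(u)\cup\{z\})\bigr)=R(p(u))\cap R(z).$$
This subset of $R(p(u))$ contains $\mathrm{leaf}(u)=\min R(p(u))$, so its minimum is $\mathrm{leaf}(u)$. Hence $g(\mathrm{lgg}(E(u)\cup\{z\}))=\mathrm{col}(u)\ne\mathrm{col}(v)$. Since the inner loop stopped at $I=E(u)$, we must have $z\in E(u)$.

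(b) Charge each node other than the root to the example $x$ which was used to create it. Just before that moment $x$ was active, so it was contained in at least one and at most $\Gamma$ nodes. The new node increases this number. Thus no example is charged more than $\Gamma$ times. A node of depth $d+1$ contains no active example when it is expanded, so it gets no children.

(c) The first sentence holds by construction. Let $x\in S$ be $(a,d)$-light, and let $r=v_0,v_1,\dots,v_j$ be the path to a node containing $x$. Every $v_i$ contains $x$, so $\mathrm{leaf}(v_i)\in R(x)$. These leaves strictly decrease. Consecutive ones have different classes, because the colours alternate. Therefore $j\le d$.

Two children of the same node have different extents, so by (a) they have different leaves. Hence $v_j$ is determined by the set $\{\mathrm{leaf}(v_1),\dots,\mathrm{leaf}(v_j)\}$. This is a subset of size at most $d$ of $R(x)\setminus\{\mathrm{leaf}(r)\}$, which has at most $a$ elements. So at most $\Gamma$ nodes contain $x$, and $x$ is never removed from $A$.

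(d) By Lemma 1(a) and (c), $\mathrm{leaf}(\mathrm{lgg}(\{x,y\}))=\mathrm{leaf}(x)$. So $g(\mathrm{lgg}(\{x,y\}))\ne\mathrm{col}(v)$. Both examples were active when $v$ was expanded. Hence a set $I\supseteq\{x,y\}$ was formed, and $v$ has a child with extent $I$. □

The bound in (b) grows with the sample, and pruning is really needed. Consider subsets of a ground set with *keys* $u_{ij}$ and *markers* $m_i$, where $1\le i\le s$, $1\le j\le q$ and $q\ge2$. For $J\subseteq\{1,\dots,s\}$, put $m_J=\{m_i:i\in J\}$. Go through the sets $J$ in order of decreasing size. For each, list all tuples $(m_J\cup\{u_{ij}\},1)$ with $i\notin J$, followed by $(m_J,0)$. This list has value 1 exactly when some key is present without its marker.

Let $S$ consist of all sets with one key for each $i$ and any set of markers. The list has at most $(sq+1)2^s$ tuples, and the overlap on $S$ is at most $(s+1)2^s$. For every $j_1,\dots,j_s$, the tree $T$ has a path which adds $u_{1j_1},m_1,u_{2j_2},m_2,\dots$ in turn. Indeed, each set on this path is the intersection of two examples, and removing its newest element changes its class. So $T$ has at least $q^s$ nodes. For $s=\lfloor\frac12\log_2\log_2 q\rfloor$, this is superpolynomial in the size of the list, although the overlap is $O(\log q)$.

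### 3.3 Pruning the Tree

Think of two players, 0 and 1. Player $b$ moves at the nodes whose colour is not $b$, by choosing a child.

**Definition 3** Let $b\in\{0,1\}$. A *$b$-plan* is a nonnegative function $w$ on the nodes of $T$ such that $w(r)=1$ and, for every node $v$:

- if $\mathrm{col}(v)\ne b$, the values of $w$ on the children of $v$ sum to at most $w(v)$;
- if $\mathrm{col}(v)=b$, then $w(u)=w(v)$ for every child $u$ of $v$.

**Definition 4** Let $x\in S$ and $b=g(x)$. A *defence* of $x$ is a set $D$ of nodes containing $x$ such that $r\in D$ and:

(D1) if $v\in D$ and $\mathrm{col}(v)\ne b$, then some child of $v$ is in $D$;

(D2) if $v\in D$ and $\mathrm{col}(v)=b$, then every child of $v$ containing $x$ is in $D$.

The next lemma shows that the two players can choose their plans independently.

**Lemma 3** Let $w_0$ be a 0-plan, $w_1$ a 1-plan, and $0<\eta\le1$. The nodes $v$ with $w_0(v)\ge\eta$ and $w_1(v)\ge\eta$ form an exception tree $H$ with at most $(d+2)/\eta^2$ nodes. If $x\in S$ has a defence on which $w_{g(x)}\ge\eta$, then $H$ has value $g(x)$ on $x$.

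**Proof**

Plans do not increase along a path, so $H$ contains the root and is closed under taking parents. At every node $v$, one plan is copied to the children and the other is divided among them. Hence
$$\sum_{u\text{ child of }v}w_0(u)w_1(u)\le w_0(v)w_1(v).$$
It follows that $w_0w_1$ sums to at most 1 at each depth. So $H$ has at most $1/\eta^2$ nodes at each of the depths $0,\dots,d+1$.

Let $b=g(x)$, and let $D$ be the given defence. We show, by induction from the bottom of $H$, that a node $v\in D\cap H$ fires on $x$ in $H$ if and only if $\mathrm{col}(v)=b$.

Suppose that $\mathrm{col}(v)\ne b$. By (D1), $v$ has a child $u\in D$, and $w_b(u)\ge\eta$. The other plan is copied at $v$, so $w_{1-b}(u)=w_{1-b}(v)\ge\eta$. Thus $u\in H$. Since $u$ has colour $b$, it fires, and so $v$ does not.

Suppose that $\mathrm{col}(v)=b$, and let $u$ be a child of $v$ in $H$. If $u$ does not contain $x$, then $p(u)$ does not match $x$, by Lemma 2(a). If $u$ contains $x$, then $u\in D$ by (D2), and $u$ does not fire by the induction hypothesis. So no child fires. Since $p(v)$ matches $x$, the node $v$ fires.

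Applying the claim to the root shows that $H$ has value $b$ on $x$. □

We now show that good plans exist. An example may have many moves at a node, and a cost equal to their number at every step would be too large. The following lemma lets the cost of a move depend on how much of the example's own subtree that move eliminates.

**Lemma 4** Let $F$ and $U$ be finite sets. For each $x\in F$, let $U_x\subseteq U$, and let $\theta_x$ be a positive function on $U_x$ whose values sum to at most 1. Suppose that $U_x\cap U_y\ne\emptyset$ for all $x,y\in F$. Then there is a nonnegative function $\rho$ on $U$, whose values sum to at most 1, such that every $x\in F$ has some $u\in U_x$ with
$$\rho(u)\ge\tfrac12\,\theta_x(u)^2 .$$

**Proof**

If $F$ is empty, take $\rho=0$. Otherwise choose $u_{xy}=u_{yx}\in U_x\cap U_y$ for all $x,y\in F$, and put
$$B(x,y)=\operatorname{sign}\bigl(\theta_y(u_{xy})-\theta_x(u_{xy})\bigr).$$
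The matrix $B$ is skew-symmetric, so the zero-sum game it defines has value 0. By the minimax theorem [von Neumann, 1928], there is a probability distribution $\pi$ on $F$ with $\sum_y\pi(y)B(x,y)\ge0$ for every $x$. In particular, for every $x$, the elements $y$ with $B(x,y)\ge0$ have total probability at least $1/2$.

Define
$$\rho(u)=\sum_{y\,:\,u\in U_y}\pi(y)\,\theta_y(u).$$
Its values sum to at most 1. For every $x\in F$,
$$\sum_{u\in U_x}\frac{\rho(u)}{\theta_x(u)}
\;\ge\;\sum_{y\,:\,B(x,y)\ge0}\pi(y)\,\frac{\theta_y(u_{xy})}{\theta_x(u_{xy})}
\;\ge\;\frac12\;\ge\;\frac12\sum_{u\in U_x}\theta_x(u).$$
So some $u\in U_x$ satisfies $\rho(u)/\theta_x(u)\ge\theta_x(u)/2$. □

Let $A_b=\{x\in A:g(x)=b\}$, and put
$$\lambda=\frac1{(k+1)\,2^d\,\Gamma^2}.$$
For a node $v$ containing $x$, let $N_x(v)$ be the number of nodes containing $x$ in the subtree rooted at $v$. Let $\mathrm{ch}_x(v)$ be the set of children of $v$ containing $x$. Then
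$$N_x(v)=1+\sum_{u\in\mathrm{ch}_x(v)}N_x(u), \tag{2}$$
and $N_x(r)\le\Gamma$ for $x\in A$.

**Lemma 5** For each $b$, there is a $b$-plan $w$ such that every $x\in A_b$ has a defence on which $w\ge\lambda$.

**Proof**

Fix $i\in\{1,\dots,k+1\}$. For each node $v$ with $\mathrm{col}(v)\ne b$, apply Lemma 4 with $U$ the set of children of $v$ and
$$F=\{x\in A_b\cap E(v):\mathrm{leaf}(x)=i\},\qquad U_x=\mathrm{ch}_x(v),\qquad \theta_x(u)=\frac{N_x(u)}{N_x(v)}.$$
Its hypotheses hold by (2) and Lemma 2(d). Let $\rho_v$ be the resulting function. Define a $b$-plan $w^i$ by $w^i(r)=1$ and, for each child $u$ of a node $v$,
$$w^i(u)=\begin{cases}w^i(v)\,\rho_v(u)&\text{if }\mathrm{col}(v)\ne b,\\ w^i(v)&\text{if }\mathrm{col}(v)=b.\end{cases}$$

Let $x\in A_b$ with $\mathrm{leaf}(x)=i$. Build a defence $D$ of $x$ from the root downward. At a node whose colour is not $b$, take the child given for $x$ by Lemma 4. At a node of colour $b$, take all children containing $x$. In both cases, a step from $v$ to $u$ satisfies
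$$w^i(u)\ge\frac12\Bigl(\frac{N_x(u)}{N_x(v)}\Bigr)^2w^i(v).$$
A node containing $x$ has depth at most $d$, and the ratios telescope. So every $v\in D$ satisfies
$$w^i(v)\ge2^{-d}\Bigl(\frac{N_x(v)}{N_x(r)}\Bigr)^2\ge2^{-d}\,\Gamma^{-2}.$$

An average of $b$-plans is a $b$-plan. Hence $w=\frac1{k+1}\sum_i w^i$ has the required property. □

This construction uses the leaves of the target, which the learner does not know. We replace it by a linear program which mentions only $T$, $A$ and the classes of the examples.

The program $\mathrm{LP}_b$ has a variable $w(v)$ for each node $v$. It also has a variable $z_x(v)$ for each $x\in A_b$ and each node $v$ containing $x$. Its constraints say that $w$ is a $b$-plan, and that

$$\begin{aligned}
&0\le z_x(v)\le w(v),\qquad z_x(r)\ge\lambda,\\
&z_x(v)\le\sum_{u\in\mathrm{ch}_x(v)}z_x(u)&&\text{if }\mathrm{col}(v)\ne b,\\
&z_x(v)\le z_x(u)\quad\text{for all }u\in\mathrm{ch}_x(v)&&\text{if }\mathrm{col}(v)=b.
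\end{aligned}$$

**Lemma 6** $\mathrm{LP}_b$ is feasible. For any feasible solution, every $x\in A_b$ has a defence on which $w\ge\lambda/\Gamma$.

**Proof**

Take the plan and the defences of Lemma 5. Put $z_x(v)=\lambda$ on the defence of $x$, and $z_x(v)=0$ elsewhere. The first line of constraints holds by Lemma 5. The other two hold by (D1) and (D2).

Now take any feasible solution and any $x\in A_b$. Let $D$ be the set of nodes $v$ containing $x$ such that
$$z_x(v)\ge\frac{\lambda}{\Gamma}\,N_x(v).$$
On $D$ we have $w\ge z_x\ge\lambda/\Gamma$. The root is in $D$, because $N_x(r)\le\Gamma$.

Let $v\in D$. If $\mathrm{col}(v)=b$, then every $u\in\mathrm{ch}_x(v)$ has $z_x(u)\ge z_x(v)$ and $N_x(u)\le N_x(v)$. So $u\in D$, which is (D2).

If $\mathrm{col}(v)\ne b$ and no child of $v$ is in $D$, then (2) gives
$$z_x(v)\le\sum_{u\in\mathrm{ch}_x(v)}z_x(u)\le\frac\lambda\Gamma\bigl(N_x(v)-1\bigr).$$
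This contradicts $v\in D$. So (D1) holds as well. □

### 3.4 Polynomial Time PAC Learning

The complete algorithm is as follows.

```
Learn(S)
begin
  for each class c which occurs in S do
    let g be the indicator function of class c;
    (T, A) = Grow(S);
    solve LP_0 and LP_1, obtaining plans w_0 and w_1;
    H_c = the nodes v of T with w_0(v) ≥ λ/Γ and w_1(v) ≥ λ/Γ;
  return the pairs (H_c, c);
end
```

**Proof of Theorem 1**

Let $x\in S$ be $(a,d)$-light. By Lemma 2(c), $x$ remains active in every call of Grow. By Lemmas 6 and 3, $H_c$ has value 1 on $x$ exactly when $c=f(x)$. So the classifier is correct on $x$.

By Lemma 3 and $2^d\le\Gamma$, each $H_c$ has at most
$$(d+2)(\Gamma/\lambda)^2=(d+2)(k+1)^2\,4^d\,\Gamma^6\le(d+2)(k+1)^2\,\Gamma^8$$
nodes. At most $k+1$ classes occur, so the total is at most $K$. Every pattern used is a variable or the least generalization of members of $S$, and so has size at most $n$.

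Grow expands at most $1+|S|\Gamma$ nodes. For each it considers at most $|S|^2$ pairs, and each pair needs $O(|S|^2)$ least generalizations and queries. The linear programs have $O(|S|\Gamma)$ variables and constraints, and their coefficients and constants are $0$, $\pm1$ and $\lambda$. A solution of a feasible rational linear program can be found in time polynomial in its description [Khachiyan, 1979]. This gives the time bound. □

The passage to PAC learning is an Occam argument [Blumer et al., 1987]. We state it for random *sets* of examples, because section 4 needs this form.

Up to renaming of variables, a classifier with at most $K$ nodes and patterns of size at most $n$ can be written with $O(Kn)$ symbols from an alphabet of size $|\Sigma|+|C|+n+O(1)$. Let $L\ge1$ be the resulting bound on the number of such classifiers, so that $\ln L=O(Kn\log(|\Sigma|+|C|+n))$. Put
$$N=\Bigl\lceil\frac{12}{\varepsilon}\ln\frac{2L}{\delta}\Bigr\rceil. \tag{3}$$

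**Lemma 7** Let $Q$ be a distribution on finite nonempty sets of tree patterns of size at most $n$. Suppose that, with probability at least $1-\varepsilon/4$, all members of a set drawn from $Q$ are $(a,d)$-light. Run Learn on the union of $N$ independent sets drawn from $Q$. With probability at least $1-\delta$, its output $h$ satisfies
$$\Pr_{Z\sim Q}\bigl[h(t)\ne f(t)\text{ for some }t\in Z\bigr]\le\varepsilon .$$

**Proof**

Say that a classifier *fails* on a set if it is wrong on some member. By the Chernoff bound, the probability that more than $\varepsilon N/2$ of the drawn sets have a member which is not light is at most $e^{-\varepsilon N/12}\le\delta/2$. Outside this event, $h$ fails on at most $\varepsilon N/2$ of them, by Theorem 1.

Now fix a classifier whose failure probability exceeds $\varepsilon$. By the Chernoff bound, it fails on at most $\varepsilon N/2$ of the drawn sets with probability at most $e^{-\varepsilon N/8}$. The output is one of at most $L$ classifiers, and $Le^{-\varepsilon N/8}\le\delta/2$. The union bound finishes the proof. □

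**Proof of Theorem 2**

Apply Lemma 7 to sets consisting of one random example. The number $N$ is polynomial in $n,k,\Gamma,1/\varepsilon$ and $\log(1/\delta)$. By Theorem 1, so is the running time. □

## 4 Applications

We first return to inference control. Fix a logic program and a rule for selecting subgoals. The classes are the clauses of the program, and a control strategy $f$ chooses the clause to apply to each selected subgoal.

Suppose that problem instances are drawn from an unknown distribution, and that the teacher's strategy solves each of them without backtracking. A *trace* is the sequence of selected subgoals and applied clauses in such a solution. A membership query asks which clause the strategy chooses for a given subgoal.

**Theorem 3** Let the teacher's strategy be a decision tree over tree patterns with at most $k$ decision nodes. Suppose that traces have at most $m$ steps and that their subgoals have size at most $n$. Suppose also that, with probability at least $1-\varepsilon/4$, all subgoals of a trace have overlap at most $a$. Then, from membership queries and
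$$2^{O(a)}\cdot\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$$
random traces, Learn finds with probability at least $1-\delta$ a strategy which solves at least a $1-\varepsilon$ fraction of the problem instances without backtracking. The number of traces does not depend on $m$. The time is polynomial in $m$ and in the displayed quantity.

**Proof**

Apply Lemma 7, with $d=a$, to the set of subgoals of a random trace. If $h$ agrees with $f$ on all of these subgoals, then by induction on the steps, the derivation controlled by $h$ is the teacher's derivation. The time bound follows from Theorem 1 with $|S|\le mN$. □

The result also applies to Boolean inputs.

**Corollary 1** Consider a monotone term decision list with $k$ terms on $m$ variables. Suppose that a random input satisfies at most $a$ of the terms with probability at least $1-\varepsilon/4$. Then the list is PAC learnable with ordinary Boolean membership queries, using exception classifiers as hypotheses, in time $2^{O(a)}\cdot\mathrm{poly}(m,k,1/\varepsilon,\log(1/\delta))$.

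**Proof**

We may assume that only the default term is empty. Use the encoding of section 2. A query on the least generalization of some examples is answered by a Boolean query on their bitwise AND. A query on a variable is answered by a Boolean query on the zero vector. Now apply Theorem 2. □

Membership queries would be hard to dispense with, even for overlap 1. Write Boolean vectors as ground lists over the constants 0 and 1. The leaves of an ordinary decision tree then become regular patterns, and each vector is matched by exactly one of them. So a version of Theorem 2 without queries would PAC learn ordinary decision trees in polynomial time. We know of no such algorithm; that of [Ehrenfeucht and Haussler, 1989] takes quasi-polynomial time.

## 5 Related Research

Decision lists were introduced by [Rivest, 1987] and extended to tree patterns by [Kobayashi et al., 1993]. The hardness theorem of the latter paper does not conflict with Theorem 2, which uses queries and a different class of hypotheses.

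Unions of tree patterns are exactly learnable in polynomial time from equivalence and membership queries, under a condition on the alphabet [Arimura et al., 1997]; see also [Amoth et al., 1998]. A union is a decision list with one alternation. The step in Grow which generalizes examples and tests the result by a query comes from this line of work and from [Angluin et al., 1992].

[Blum and Singh, 1990] learn any function of $k$ terms on $m$ variables in time $m^{O(k)}$. [Guijarro et al., 2001] learn monotone term decision lists with $k$ terms from $m^{O(k)}$ membership queries, and treat a restricted subclass with equivalence and membership queries. The closest algorithm to ours is that of [Bshouty, 2025] for functions of $d$ monotone functions on a finite lattice. On a monotone term decision list with $k$ terms and $d$ alternations it takes time $O(m^2)(k/d+1)^d$.

Bounded overlap has been studied for DNF formulas under the name *satisfy-$j$*. [Beimel et al., 2000] learn these by multiplicity automata whose size bound grows as $k^j$, which is polynomial for constant $j$. Bounds whose degree does not depend on the parameter are known when the parameter is the *total* number of terms of a DNF formula [Blum and Rudich, 1995; Alman et al., 2025].

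These algorithms identify their targets exactly, whereas ours is a PAC algorithm. In Theorem 2, however, the degree of the polynomial is an absolute constant, the total number of patterns and the alternation of the whole list are unrestricted, and the condition concerns only typical examples.

Several of our tools are known. Rules with nested exceptions were studied by [Kivinen et al., 1994]. Plans are a form of the realization plans of game theory, and their use in linear programs follows [von Stengel, 1996]. The distribution $\pi$ in Lemma 4 is the optimal strategy of a tournament game [Fisher and Ryan, 1992]. Our contribution is the pruning argument of section 3.3, which turns the common moves of pairs of examples into a hypothesis whose size is independent of the sample.

## 6 Conclusion

We have shown that decision trees and lists over arbitrary tree patterns are PAC learnable with membership queries in polynomial time, provided that typical examples have logarithmic overlap. Under the same condition on traces, a control strategy can be learned from a number of traces which does not depend on their length.

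The result has three limits. The hypotheses are rules with exceptions, not decision lists. The guarantee is approximate, not exact. Finally, the bound is exponential in the overlap, and we have not determined whether all decision lists over tree patterns are learnable with queries in polynomial time.

## References

[Alman et al., 2025] J. Alman, S. Nadimpalli, S. Patel, and R. A. Servedio. Faster Exact Learning of k-Term DNFs with Membership and Equivalence Queries. arXiv:2507.20336, 2025.

[Amoth et al., 1998] T. R. Amoth, P. Cull, and P. Tadepalli. Exact Learning of Tree Patterns from Queries and Counterexamples. In *Proceedings of COLT*, 1998.

[Angluin, 1988] D. Angluin. Queries and Concept Learning. *Machine Learning*, 2:319–342, 1988.

[Angluin et al., 1992] D. Angluin, M. Frazier, and L. Pitt. Learning Conjunctions of Horn Clauses. *Machine Learning*, 9:147–164, 1992.

[Arimura et al., 1997] H. Arimura, H. Ishizaka, and T. Shinohara. Learning Unions of Tree Patterns Using Queries. *Theoretical Computer Science*, 185:47–62, 1997.

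[Beimel et al., 2000] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47:506–530, 2000.

[Blum and Rudich, 1995] A. Blum and S. Rudich. Fast Learning of k-Term DNF Formulas with Queries. *Journal of Computer and System Sciences*, 51:367–373, 1995.

[Blum and Singh, 1990] A. Blum and M. Singh. Learning Functions of k Terms. In *Proceedings of COLT*, 1990.

[Blumer et al., 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's Razor. *Information Processing Letters*, 24:377–380, 1987.

[Bshouty, 2025] N. H. Bshouty. On Exact Learning of d-Monotone Functions. In *Proceedings of CIAC*, LNCS 15679, pages 34–50, 2025. arXiv:2502.01265.

[Ehrenfeucht and Haussler, 1989] A. Ehrenfeucht and D. Haussler. Learning Decision Trees from Random Examples. *Information and Computation*, 82:231–246, 1989.

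[Fisher and Ryan, 1992] D. C. Fisher and J. Ryan. Optimal Strategies for a Generalized "Scissors, Paper, and Stone" Game. *American Mathematical Monthly*, 99:935–942, 1992.

[Guijarro et al., 2001] D. Guijarro, V. Lavín, and V. Raghavan. Monotone Term Decision Lists. *Theoretical Computer Science*, 259:549–575, 2001.

[Khachiyan, 1979] L. G. Khachiyan. A Polynomial Algorithm in Linear Programming. *Soviet Mathematics Doklady*, 20:191–194, 1979.

[Kivinen et al., 1994] J. Kivinen, H. Mannila, and E. Ukkonen. Learning Rules with Local Exceptions. In *Computational Learning Theory: EuroCOLT '93*, 1994.

[Kobayashi et al., 1993] S. Kobayashi, K. Hori, and S. Ohsuga. Learning Decision Lists over Tree Patterns and Its Application. In *Proceedings of IJCAI*, 1993.

[Plotkin, 1970] G. D. Plotkin. A Note on Inductive Generalization. *Machine Intelligence*, 5:153–163, 1970.

[Rivest, 1987] R. L. Rivest. Learning Decision Lists. *Machine Learning*, 2:229–246, 1987.

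[Valiant, 1984] L. G. Valiant. A Theory of the Learnable. *Communications of the ACM*, 27:1134–1142, 1984.

[von Neumann, 1928] J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen*, 100:295–320, 1928.

[von Stengel, 1996] B. von Stengel. Efficient Computation of Behavior Strategies. *Games and Economic Behavior*, 14:220–246, 1996.
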